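\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,natbib}

\newtheorem{thm}{Theorem}
\newtheorem{dfn}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{ex}{Example}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\newcommand{\mo}{\mathcal O}
\newcommand{\calP}{\mathcal P}
\newcommand{\half}{\tfrac12}

\title{Sharp Convergence Conditions and Rates for\\ Iterative Voting on Binary Issues under Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kavner, Meir, Rossi, and Xia proved that local dominance dynamics on binary issues converge if preferences are $\mo$-legal for a common order of the issues, or if every agent is less uncertain about the issue being revised than about the rest. For $\ell_\infty$ uncertainty with integer radii, we replace these sufficient conditions with exact ones. First, we give one criterion on agents' dependency graphs and radii that implies both results. It is also necessary for convergence of all profiles with those graphs, provided that each agent's own graph is acyclic and agents share their radius on the issue being revised. With a common radius $r$, it allows $2r$ agents per issue to violate $\mo$-legality, and this number is optimal. Second, for radii that vary across agents but not across issues, we determine exactly which electorates converge for all preferences and any number of issues. Third, $n$ agents with $\mo$-legal preferences over $p$ issues and common radius $r$ take at most $(2r+1)\big((1+\frac{n}{2r+1})^p-1\big)$ steps. This bound is attained whenever $n$ is an odd multiple of $2r+1$.
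\end{abstract}

\section{Introduction}

Imagine a housing cooperative holding an online vote on three proposals: solar panels, a heat pump, and car chargers. Members may revise their ballots, one proposal at a time, until nobody wishes to. One member wants the heat pump only if the panels pass. Another, worried about cost, wants the panels only if the heat pump fails. If both races are close and the tallies are exact, these two can chase each other forever. Now suppose that members trust the tallies only up to a few votes. A single revised ballot can no longer turn a sure loss into a sure win, so the chase stops. How many such members would it take to restart it?

\citet{KMRX23} model this process as multi-issue \emph{iterative voting} (IV) with \emph{local dominance improvement} (LDI) steps. An agent revises a vote if doing so helps in some state they consider possible and hurts in none. The main results of that paper are two convergence theorems for binary issues. The first assumes that preferences are \emph{$\mo$-legal}: there is one order $\mo$ of the issues in which every agent's preference on each issue depends only on earlier issues. The second assumes \emph{alternating uncertainty}: every agent is strictly less uncertain about the issue being revised than about the others.

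Each of these hypotheses fails as soon as one agent deviates from it, and neither theorem bounds the length of the process. This raises two questions:
(1) \emph{Where exactly is the boundary between convergence and cycling?}
(2) \emph{How many steps can convergence take, and how many does uncertainty save?}

\subsection{Our Contribution}

We consider finitely many agents, binary issues, and $\ell_\infty$ uncertainty with integer radii. Convergence always means convergence from every initial vote profile under every scheduler.

Conceptually, we analyze the dynamics through \emph{swings}, in which an issue passes from surely losing to surely winning or back. An agent reverses a step only after a swing of another issue, and a swing that is visible at radius $r$ needs $2r+1$ different agents. Counting the agents available for each swing gives three technical results.

\emph{Preferences.} We give each agent their own dependency graph and radii. Theorem~\ref{thm:core} shows that LDI dynamics converge unless these data contain a structure that we call a \emph{core}, which can be detected in polynomial time. In our setting, both theorems of \citet{KMRX23} are special cases. Conversely, if each agent's graph is acyclic and agents share their radius on the issue being revised, then every core yields a cycle for some preferences with those graphs. With a common radius $r$, up to $2r$ agents per issue may violate $\mo$-legality arbitrarily, and $2r+1$ may not (Corollary~\ref{cor:legal}).

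\emph{Uncertainty.} Suppose that each agent has one radius for the issue being revised and one for all other issues. Theorem~\ref{thm:radii} gives explicit inequalities that decide whether the electorate converges for all preferences and any number of issues. There are electorates whose cycles all need exponentially many issues (Proposition~\ref{prop:many}).

\emph{Rate.} Theorem~\ref{thm:rate} bounds the number of steps for $\mo$-legal and nearly $\mo$-legal profiles. For $\mo$-legal profiles with a common radius $r$, the bound is the exact worst case whenever $n$ is an odd multiple of $2r+1$. For fixed $p$ and all $n\ge 2r+1$, that worst case is $\Theta(n^p/(2r+1)^{p-1})$.

\subsection{Related Work}

Convergence of iterative plurality was first studied by \citet{MPRJ10}. Local dominance was brought to IV by \citet{MLR14} and \citet{Meir15}, and richer models of belief for a single issue were developed by \citet{LMOP19} and \citet{SD26}. The closest work to ours is that of \citet{KMRX23}, whose model we use and whose Theorems~2 and~3 are, to our knowledge, the best previous convergence guarantees for it. Lemma~\ref{lem:reverse} below is the central observation of their proofs. The device of examining the most uncertain agent in a cycle is also theirs.

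In multi-issue voting, $\mo$-legality underlies the sequential rules of \citet{LX09}. Dependency graphs come from the CP-nets of \citet{BBDHP04}, and \citet{AEGPU11} study agenda design when agents' graphs differ.

Several of our arguments have classical relatives. Convergence under acyclic dependencies parallels Robert's theorem for Boolean networks \citep{Robert95}. Our cores and the procedure that finds them are modeled on the $k$-cores of \citet{Seidman83}. Our slow sequences are reflected Gray codes, a familiar source of long trajectories (see e.g., \citealp{GR18}). Proposition~\ref{prop:common} adapts the usual count of dissenters along a supermajority cycle \citep{Greenberg79}.

\section{Preliminaries}

\paragraph{Basic model.}
There are $n\ge2$ agents and a set $\calP=\{1,\dots,p\}$ of binary issues. Agent $j$ has a strict linear \emph{ranking} $\succ_j$ of $\{0,1\}^p$ and casts a vote $a_j\in\{0,1\}^p$. The rule $f$ decides each issue by plurality, with ties going to $0$. The \emph{position} of issue $i$ in the vote profile $a$ is the half-integer
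\[
z^i(a)=|\{j:a^i_j=1\}|-\lfloor n/2\rfloor-\half ,
\]
so candidate $1$ wins exactly when $z^i>0$. A \emph{switch} is a change of one agent's vote on one issue. It moves the position up or down between $e-\half$ and $e+\half$ for some integer $e$, and we say that it \emph{crosses} $e$.

\paragraph{Preferential dependence.}
Let $\beta^i_j(x)\in\{0,1\}$ be the candidate that $j$ prefers on issue $i$ when the other issues have the outcomes in $x$. A \emph{dependency graph} $G_j$ is a loopless directed graph on $\calP$. If it has the arc $k\to i$, then $k$ is a \emph{parent} of $i$ for $j$. The ranking $\succ_j$ \emph{respects} $G_j$ if each $\beta^i_j$ depends only on the parents of $i$. A ranking is $\mo$-legal if it respects a graph whose arcs all point forward in the order $\mo$. A preference profile is $\mo$-legal if all its rankings are.

If $G_j$ is acyclic, then any functions $\beta^i_j$ of the parents arise from some ranking \citep{BBDHP04}. To see this, list the issues in topological order and map $x$ to the string whose $i$th bit is $1$ when $x^i=\beta^i_j(x)$. This map is a bijection, and ranking the strings lexicographically gives the required conditional preferences.

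\paragraph{Distance-based uncertainty.}
Agent $j$ has two nonnegative integer radii for each issue $k$. The \emph{current radius} $c^k_j$ applies when $j$ considers revising $k$, and the \emph{other radius} $o^k_j$ applies when $j$ considers revising a different issue. With radius $r$ on an issue, $j$ considers possible all pairs of nonnegative integer scores within $\ell_\infty$ distance $r$ of the other agents' true scores. The agent's \emph{uncertainty set} is the product of these sets over the issues.

Fixed uncertainty parameters are the case $c^k_j=o^k_j$. Alternating uncertainty is the case $c^k_j=c_j<o_j=o^k_j$. We speak of a \emph{common radius} $r$ if all radii equal $r$. A common radius of $0$ gives best-response dynamics.

\paragraph{Improvement dynamics.}
A switch from $a_j$ to $\hat a_j$ is an \emph{LDI step}, or just a \emph{step}, if $f(v+\hat a_j)\succ_j f(v+a_j)$ for some $v$ in $j$'s uncertainty set and $f(v+a_j)\succ_j f(v+\hat a_j)$ for none. (The further requirement in \citealp{KMRX23} that $\hat a_j$ be undominated is automatic on a binary issue.) The dynamics \emph{converge} if every sequence of steps $a(0),a(1),\dots$ is finite, or equivalently if there is no cycle. We regard a cycle as repeated forever in both directions of time.

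\section{Local Dominance Improvement Dynamics}

\subsection{Strategic Responses and Swings}

Call issue $k$ \emph{decided} for $j$ if $|z^k|>o^k_j$. Let $W^k_j(a)$ contain only the current winner of $k$ if $k$ is decided for $j$, and let it be $\{0,1\}$ otherwise. Call a switch by $j$ on $i$ \emph{admissible} if it crosses some $e$ with $|e|\le c^i_j$.

\begin{lem}\label{lem:step}
A switch by $j$ on issue $i$ to candidate $\alpha$, made from profile $a$, is an LDI step if and only if it is admissible and $\beta^i_j(x)=\alpha$ for all $x\in\prod_{k\ne i}W^k_j(a)$.
\end{lem}

The proof is a direct computation, given in Appendix~\ref{apx}.

\paragraph{Remark.}
Our sufficient conditions and upper bounds extend to other product uncertainty sets, even ones that change over time. It is enough that the set for the current issue $i$ lie inside the ball of radius $c^i_j$, and that the set for each other issue $k$ contain the ball of radius $o^k_j$. Every step then meets the conditions of Lemma~\ref{lem:step} (compare \citealp[Theorem~1]{KMRX23}). If $c^i_j=n$, all switches are admissible and the first containment is not needed. Thus $c^i_j=n$ and $o^k_j=0$ cover all product sets that contain the true scores.

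\begin{dfn}[Swing]
Let $\sigma\ge0$ be an integer. A \emph{$\sigma$-swing} of issue $i$ is a time interval in which $z^i$ starts at one of $\pm(\sigma+\half)$, ends at the other, and satisfies $|z^i|<\sigma$ at all times in between.
\end{dfn}

Any interval in which $z^i$ is once above $\sigma$ and once below $-\sigma$ contains a $\sigma$-swing of $i$. In particular, a $\sigma$-swing contains a $\sigma'$-swing for each $\sigma'\le\sigma$. Distinct $\sigma$-swings of one issue share no step.

\begin{lem}\label{lem:reverse}
Suppose that $\succ_j$ respects $G_j$ and that $j$ takes opposite steps on issue $i$ from $a(t)$ and $a(t')$, where $t<t'$. Then $[t+1,t']$ contains an $o^k_j$-swing of some parent $k$ of $i$ in $G_j$.
\end{lem}

\begin{proof}
If $W^k_j(a(t))$ and $W^k_j(a(t'))$ intersected for every parent $k$, then Lemma~\ref{lem:step} would give $\beta^i_j$ both values at one assignment of the parents. So some parent $k$ is decided for $j$ at both times, with different winners. Finally, the step from $a(t)$ does not change $z^k$.
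\end{proof}

\begin{lem}\label{lem:count}
In a $\sigma$-swing of issue $i$, at least $2\sigma+1$ agents step on $i$ in the direction of the swing. Moreover, for $1\le q\le\sigma$, the swing has an initial and a final segment with no step in common, in each of which at least $\sigma-q+1$ agents with $c^i_j\ge q$ step on $i$ in that direction.
\end{lem}

\begin{proof}
By symmetry, let the swing be upward. Over any interval, one agent raises $z^i$ by at most $1$ in total. This gives the first claim. Let the initial segment end at the first time that $z^i=-q+\half$, and let the final segment begin at the last time that $z^i=q-\half$. In each segment $z^i$ rises by $\sigma-q+1$, and every step on $i$ crosses some $e$ with $|e|\ge q$. Only agents with $c^i_j\ge q$ can take such steps.
\end{proof}

\subsection{Non-Convergence}

We build cycles by scheduling the switches first and choosing the preferences afterward. Say that an issue \emph{separates} two switches of $j$ if it is decided for $j$ at both, with different winners.

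\begin{lem}\label{lem:realize}
Fix acyclic graphs $G_1,\dots,G_n$ and a sequence of admissible switches. Suppose that any two opposite switches of an agent $j$ on an issue $i$ are separated by a parent of $i$ in $G_j$. Then all the switches are LDI steps for some preference profile that respects the graphs.
\end{lem}

\begin{proof}
To each switch of $j$ on $i$, attach the set $\prod_k W^k_j$ at that time, where $k$ ranges over the parents of $i$. By hypothesis, the sets attached to upward switches are disjoint from those attached to downward switches. Let $\beta^i_j$ be $1$ on the union of the former and $0$ elsewhere. Since $G_j$ is acyclic, some ranking has these conditional preferences. Now apply Lemma~\ref{lem:step}.
\end{proof}

The next lemma produces swings. Its set $F$ consists of the agents who may be reused. They can push the issue toward a tie, withdraw their votes while others take their place, and then push again on the far side.

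\begin{lem}\label{lem:plan}
Fix an issue $i$, an integer $\sigma\ge0$, and sets of agents $F\subseteq B$. Write $B_q$ and $F_q$ for their members with $c^i_j\ge q$. Suppose that
\[
|B|\ge2\sigma+1\qquad\text{and}\qquad |B_q|+|F_q|\ge2(\sigma-q+1)\quad\text{for }1\le q\le\sigma .
\]
Then there are initial votes on $i$ with position $-\sigma-\half$ and two sequences of admissible switches on $i$ by members of $B$: an \emph{ascent} to position $\sigma+\half$, and a \emph{descent} that then restores the initial votes. Each sequence consists of three stages. Every agent switches at most once per stage, and every agent outside $F$ switches at most once per sequence.
\end{lem}

\begin{proof}
List $B$ in nonincreasing order of $c^i_j$, writing each member of $F$ twice in a row. For $1\le m\le\sigma$, let $\ell_m$ and $u_m$ be entries $2m-1$ and $2m$. By hypothesis they exist and have current radius at least $\sigma-m+1$. Repeated entries are adjacent, so $L=\{\ell_1,\dots,\ell_\sigma\}$ and $U=\{u_1,\dots,u_\sigma\}$ each have $\sigma$ members, and $Z=L\cap U$ lies in $F$. Since $|L\cup U|=2\sigma-|Z|$, we can choose a set $Y\subseteq B\setminus(L\cup U)$ of size $|Z|+1$.

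The $2\sigma+1$ agents of $Q=L\cup U\cup Y$ initially vote $0$. Exactly $\lfloor n/2\rfloor-\sigma$ of the other agents vote $1$, which is possible because $n\ge2\sigma+1$. The ascent is as follows.
\begin{enumerate}
\item Agents $\ell_1,\dots,\ell_\sigma$ switch up, crossing $-\sigma,\dots,-1$.
\item The members of $Y$ switch up and the members of $Z$ switch down, alternately, beginning and ending with $Y$. All these switches cross $0$.
\item Agents $u_\sigma,\dots,u_1$, who all vote $0$ at this point, switch up, crossing $1,\dots,\sigma$.
\end{enumerate}
Every switch is admissible, and at the end all of $Q$ vote $1$. The descent uses the same agents in the same order with all directions reversed. This negates every position, so it is also admissible.
\end{proof}

\subsection{Beyond $\mo$-legal Preferences}

Lemmas~\ref{lem:reverse} and~\ref{lem:count} suggest what a cycle requires: a set of issues whose swings release enough agents to produce those same swings.

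\begin{dfn}[Core]
Fix the graphs and radii. Given a nonempty set $S\subseteq\calP$ and integers $\rho^i\ge0$ for $i\in S$, let
\[
A^i_q=\{j:\ c^i_j\ge q,\text{ and $i$ has a parent $k\in S$ in $G_j$ with }o^k_j\le\rho^k\}.
\]
The pair $(S,\rho)$ is a \emph{core} if every $i\in S$ satisfies
\[
|A^i_0|\ge2\rho^i+1\qquad\text{and}\qquad|A^i_q|\ge\rho^i-q+1\quad\text{for }1\le q\le\rho^i .
\]
It is a \emph{strong core} if, in addition, $|A^i_q|\ge2(\rho^i-q+1)$ for all $i\in S$ and $1\le q\le\rho^i$.
\end{dfn}

\begin{thm}\label{thm:core}
Fix dependency graphs $G_1,\dots,G_n$ over binary issues, and radii $c^k_j,o^k_j$.
\begin{enumerate}
\item[(a)] If there is no core, then LDI dynamics converge for every preference profile that respects the graphs.
\item[(b)] If each $G_j$ is acyclic and there is a strong core, then some such profile has a cycle.
\item[(c)] Suppose that each $G_j$ is acyclic and that, on each issue, all agents have the same current radius. Then LDI dynamics converge for every such profile if and only if there is no core.
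\end{enumerate}
\end{thm}

\begin{proof}
(a) Consider a cycle. Let $S$ be the set of issues that have a $0$-swing, and for $i\in S$ let $\rho^i$ be the largest $\sigma$ for which $i$ has a $\sigma$-swing. An agent $j$ who steps on an issue $i$ does so in both directions. By Lemma~\ref{lem:reverse}, $i$ then has a parent $k\in S$ in $G_j$ with $o^k_j\le\rho^k$. Hence $S$ is nonempty, and every agent who steps on $i\in S$ belongs to $A^i_0$. Lemma~\ref{lem:count}, applied to a $\rho^i$-swing of each $i\in S$, shows that $(S,\rho)$ is a core.

(b) For each $i\in S$, apply Lemma~\ref{lem:plan} with $\sigma=\rho^i$, $B=A^i_0$, and $F=\emptyset$. Votes outside $S$ are arbitrary. Run the ascents one after another in a fixed order, and then run the descents in the same order. This restores the initial vote profile.

Two opposite switches of an agent $j$ on $i$ occur one in the ascent of $i$ and one in its descent. Since $j\in A^i_0$, issue $i$ has a parent $k\in S$ with $o^k_j\le\rho^k$. If $k$ comes before $i$, then $z^k=\rho^k+\half$ during the ascent of $i$ and $z^k=-\rho^k-\half$ during its descent. If $k$ comes after $i$, the signs are exchanged. In both cases $k$ separates the two switches, so Lemma~\ref{lem:realize} gives a cycle.

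(c) It suffices to show that every core is strong. If $\rho^i\ge1$, then $A^i_{\rho^i}$ is nonempty, so the shared current radius on $i$ is at least $\rho^i$. Thus $|A^i_q|=|A^i_0|\ge2\rho^i+1$ for all $q\le\rho^i$.
\end{proof}

For acyclic graphs and arbitrary radii, part (a) is tight up to a factor of two in the size of the electorate. Indeed, replacing every agent by two agents with the same graph and radii turns a core into a strong core.

Cores can be found in polynomial time. Start with $S=\calP$ and $\rho^i=n$ for all $i$. While some $i\in S$ violates its inequalities, lower $\rho^i$ by one, or delete $i$ if $\rho^i=0$. The sets $A^i_q$ grow with $(S,\rho)$, so an issue whose value equals its value in some core is never lowered or deleted. Hence the procedure ends at a core if one exists, and at $S=\emptyset$ otherwise.

Part (a) contains both convergence theorems of \citet{KMRX23}. Under $\mo$-legality, the first issue $i$ of $S$ has $A^i_0=\emptyset$. By the remark after Lemma~\ref{lem:step}, this covers all their distance measures. Under alternating uncertainty with our radii, take $i\in S$ with $\rho^i$ largest. A member $j$ of $A^i_{\rho^i}$ would have $o_j\le\rho^i\le c_j$, which is impossible. The theorem also says how far $\mo$-legality can be relaxed.

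\begin{coro}\label{cor:legal}
Suppose that $o^i_j\ge r^i$ for all $j$ and $i$. LDI dynamics converge for all profiles that respect $G_1,\dots,G_n$ if the issues can be ordered so that, for each $i$, at most $2r^i$ agents have a parent of $i$ that comes after $i$. If each $G_j$ is acyclic and $c^i_j=o^i_j=r^i$ for all $j$ and $i$, then this condition is also necessary.
\end{coro}

\begin{proof}
Suppose there are both such an order and a core. The set $S'=\{k\in S:\rho^k\ge r^k\}$ is nonempty, because every member of any $A^i_0$ has a parent of $i$ in $S'$. For the first issue $i$ of $S'$, at least $2r^i+1$ agents therefore have a later parent of $i$, a contradiction.

Conversely, build the order from the front. At each point, choose a remaining issue $i$ for which at most $2r^i$ agents have a parent of $i$ among the remaining issues. If there is none, then the remaining issues with $\rho^i=r^i$ form a strong core.
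\end{proof}

\begin{ex}
Example~6 of \citet{KMRX23} is a cycle with $13$ agents and $(r^1,r^2)=(1,2)$. Three agents' preferences on issue $1$ depend on issue $2$, five agents' preferences on issue $2$ depend on issue $1$, and there are no other dependencies. These counts are exactly $2r^1+1$ and $2r^2+1$. By Corollary~\ref{cor:legal}, making any one of the eight rankings separable removes every cycle.
\end{ex}

\subsection{Beyond Alternating Uncertainty}

We now drop all restrictions on preferences. As in alternating uncertainty, agent $j$ has radii $c_j$ and $o_j$ that do not depend on the issue, but we assume no relation between them. Let
\[
N(q,\sigma)=|\{j:\ c_j\ge q\text{ and }o_j\le\sigma\}|.
\]

\begin{dfn}[Critical radius]
An integer $\rho\ge0$ is \emph{critical} if
\begin{align}
N(0,\rho)&\ge2\rho+2, \tag{C1}\\
N(q,\rho)+N(q,\sigma-1)&\ge2(\sigma-q+1)\qquad\text{for all }1\le q\le\sigma\le\rho. \tag{C2}
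\end{align}
\end{dfn}

\begin{thm}\label{thm:radii}
Fix radii $(c_j,o_j)_{j\le n}$. LDI dynamics converge for every number of binary issues and every preference profile if and only if there is no critical radius. If $\rho$ is critical, then there is a cycle on at most $n2^{\rho+3}$ issues in which each agent's ranking is legal for some order of their own.
\end{thm}

Call a $\sigma$-swing \emph{primitive} if it contains no shorter $\sigma$-swing of any issue. Every $\sigma$-swing contains a primitive one. By Lemma~\ref{lem:reverse}, an agent with $o_j\ge\sigma$ steps at most once on each issue during a primitive $\sigma$-swing.

\begin{proof}
\underline{(Part 1: a cycle gives a critical radius.)}
Let $A$ be the set of agents who step in a cycle, let $h\in A$ have the largest other radius, and put $\rho=o_h$. By Lemma~\ref{lem:reverse}, the set $S$ of issues that have a $\rho$-swing is nonempty. We show that $\rho$ is critical.

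For (C2), fix $1\le q\le\sigma\le\rho$. Take a primitive $\sigma$-swing and its two segments from Lemma~\ref{lem:count}. Count the agents with $c_j\ge q$ who step on the swinging issue in each segment. The two counts sum to at least $2(\sigma-q+1)$. Every agent counted has $o_j\le\rho$, and only those with $o_j\le\sigma-1$ can be counted twice. This proves (C2).

For (C1), Lemma~\ref{lem:count} gives $|A|\ge2\rho+1$. Suppose that equality holds. On an issue $k\in S$, the position takes both values $\pm(\rho+\half)$ although only $2\rho+1$ votes ever change. So all of $A$ vote $1$ on $k$ whenever $z^k>\rho$, and all vote $0$ whenever $z^k<-\rho$. In particular, $h$ steps on $k$, and $a^k_h\in W^k_h$ at all times. On an issue $k\notin S$, some fixed candidate $y^k$ lies in $W^k_h$ at all times.

Define an outcome $x(t)$ by $x^k(t)=a^k_h(t)$ for $k\in S$ and $x^k(t)=y^k$ otherwise. It changes exactly when $h$ steps on an issue of $S$. By Lemma~\ref{lem:step}, each such change is a strict improvement under $\succ_h$. This is impossible because $x(t)$ is periodic. Hence $N(0,\rho)\ge|A|\ge2\rho+2$.

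\underline{(Part 2: a critical radius gives a cycle.)}
Let $\rho$ be critical, and now put $A=\{j:o_j\le\rho\}$. The issues will form a forest. Each issue has a \emph{level} $\sigma$ and sets $F\subseteq B$, which determine its initial votes, ascent, and descent through Lemma~\ref{lem:plan}. There are two kinds of issues.
\begin{itemize}
\item A \emph{helper} of level $\sigma\le\rho$ has $B=A$ and $F=\{j:o_j<\sigma\}$. If $\sigma\ge1$, it has two children, which are helpers of level $\sigma-1$.
\item For each $h\in A$ there are two \emph{roots} $w_h$ and $w'_h$. Each has level $o_h$ and $B=F=A\setminus\{h\}$. Each has two children, which are helpers of level $\rho$.
\end{itemize}
This makes $2|A|(2^{\rho+2}-1)\le n2^{\rho+3}$ issues in all.

Helpers satisfy the hypotheses of Lemma~\ref{lem:plan} by (C1) and (C2). For the roots of $h$, (C1) gives $|B|\ge2\rho+1\ge 2o_h+1$. Next, apply (C2) with $\sigma=o_h$ and $1\le q\le o_h$. Agent $h$ contributes at most $1$ to its left side, each member of $B_q$ contributes at most $2$, and nobody else contributes. So $2|B_q|+1\ge2(o_h-q+1)$. By parity, $|B_q|+|F_q|=2|B_q|\ge2(o_h-q+1)$, as required.

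To \emph{raise} an issue, run stage~1 of its ascent, raise its first child, run stage~2, raise its second child, and run stage~3. If it has no children, just run the three stages. To \emph{lower} an issue, do the same with its descent, lowering the children. The schedule raises all roots in a fixed order and then lowers them in the same order. Every issue ascends once and descends once, so this is a closed sequence of admissible switches.

Agents outside $A$ never switch and get empty graphs. For $j\in A$, define $G_j$ as follows. The issues $w_j$ and $w'_j$ have no incoming arcs. Every other issue has incoming arcs from $w_j$, from $w'_j$, and from its children in the forest. This graph is acyclic, since its arcs either leave one of the two sources or point toward a root of the forest.

It remains to check the hypothesis of Lemma~\ref{lem:realize}. Take two opposite switches of $j$ on an issue $i$. By construction, $i\notin\{w_j,w'_j\}$.

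Suppose first that both switches lie in the ascent of $i$, or both in its descent. Then $j$ belongs to the set $F$ of $i$, and the switches lie in different stages. Also $i$ has children, since a helper of level $0$ has $F=\emptyset$. So a child of $i$ is fully raised or lowered between the two switches. By the choice of $F$, its level is at least $o_j$, so it separates them.

Otherwise, one switch lies in the ascent of $i$ and the other in its descent. At least one of $w_j$ and $w'_j$ is not the root of the tree containing $i$. Its position is one of $\pm(o_j+\half)$ while that tree is raised, and the other while that tree is lowered. So it separates the two switches.

Lemma~\ref{lem:realize} now supplies the preferences. Each ranking is legal for a topological order of its graph.
\end{proof}

The two conditions play different roles. Condition (C2) lets a wide swing be assembled from narrower ones, each of which frees some agents for reuse. The spare agent in (C1) lets every participant watch issues that swing without their help, which keeps their ranking transitive.

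\begin{coro}\label{cor:radii}
(a) If $c_j\le o_j$ for all $j$, and no two agents with $c_j=o_j$ have the same radius, then LDI dynamics converge.
(b) With a common radius $r$, LDI dynamics converge for all $p$ and all preference profiles if and only if $n\le2r+1$.
\end{coro}

\begin{proof}
For (a), a critical $\rho$ would require two agents with $c_j=o_j=\rho$. This follows from (C1) if $\rho=0$, and from (C2) with $q=\sigma=\rho$ otherwise. For (b), (C1) forces $\rho\ge r$ and $n\ge2r+2$. Conversely, $r$ is critical when $n\ge2r+2$.
\end{proof}

\begin{ex}\label{ex:reuse}
Let agent $1$ have $(c_1,o_1)=(1,0)$, and let three more agents have alternating uncertainty $(0,1)$. Then $N(0,1)=4$ and $N(1,1)+N(1,0)=2$, so $\rho=1$ is critical and there is a cycle with acyclic graphs. Yet no acyclic graphs give these agents a strong core. A value $\rho^i\ge1$ would need two agents with $c_j\ge1$, and if all $\rho^i=0$, then every issue of $S$ would need a parent in $S$ in $G_1$. So Theorem~\ref{thm:core}(a) fails if ``core'' is replaced by ``strong core.''
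\end{ex}

The construction in Theorem~\ref{thm:radii} uses exponentially many issues. This is unavoidable in general, but far fewer suffice for a common radius. Both facts are proved in Appendix~\ref{apx}.

\begin{prop}\label{prop:many}
For each $m\ge1$, there are radii $(c_j,o_j)$ for $4m$ agents such that cycles exist for some $p$, but LDI dynamics converge for every preference profile whenever $p<2^{m-1}$.
\end{prop}

\begin{prop}\label{prop:common}
Suppose that agents have a common radius $r$ and that $d=n-2r-1\ge1$. If $n>2^pd$, then LDI dynamics converge for every preference profile. If $n\le2^{p-1}d$, then some profile has a cycle.
\end{prop}

Thus, for a common radius, the least number of issues that admits a cycle is $\lceil\log_2(n/d)\rceil$ or one more.

\section{Rate of Convergence}

The simulations of \citet{KMRX23} indicate that uncertainty shortens the path to equilibrium. Counting swings quantifies this effect in the worst case.

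\begin{thm}\label{thm:rate}
Suppose that $o^k_j\ge r$ for all $j$ and $k$. Suppose also that the rankings respect graphs in which, for each issue $i$, at most $b\le2r$ agents have a parent $k>i$ of $i$. Put $\lambda=n/(2r+1-b)$. Then every LDI sequence has at most
\[
(2r+1-b)\big((1+\lambda)^p-1\big)+bp(1+\lambda)^p
\]
steps. In particular, for $\mo$-legal profiles the number of steps is at most
\[
(2r+1)\Big(\Big(1+\frac n{2r+1}\Big)^p-1\Big).
\]
With a common radius $r$, some $\mo$-legal profile and initial vote profile attain the latter bound whenever $n$ is an odd multiple of $2r+1$.
\end{thm}

\begin{proof}
\underline{(Upper bound.)}
Fix a finite LDI sequence. Let $T_i$ be the total number of $r$-swings of issues $1,\dots,i$, with $T_0=0$. Call an agent \emph{regular} on $i$ if all their parents of $i$ precede $i$. Consecutive steps of an agent on one issue are opposite. So by Lemma~\ref{lem:reverse}, a regular agent takes at most $1+T_{i-1}$ steps on $i$, and any other agent takes at most $1+T_p$.

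By Lemma~\ref{lem:count}, each $r$-swing of $i$ contains at least $2r+1-b$ steps on $i$ by regular agents. These swings share no step, so
\[
(2r+1-b)(T_i-T_{i-1})\le n(1+T_{i-1}).
\]
By induction, $1+T_i\le(1+\lambda)^i$. The total number of steps is therefore at most $n\sum_{i=1}^p(1+\lambda)^{i-1}+bp(1+\lambda)^p$, which is the stated bound.

\underline{(Lower bound.)}
Let $n=K(2r+1)$ with $K$ odd, and split the agents into groups $1,\dots,K$ of size $2r+1$. On issue $i$, even-numbered groups prefer the parity $x^1\oplus\dots\oplus x^{i-1}$, and odd-numbered groups prefer its complement. These conditional preferences arise from $\mo$-legal rankings for $\mo=(1,\dots,p)$. Initially, odd groups vote $0$ and even groups vote $1$ on every issue. Every position is then $-r-\half$.

In a \emph{pass} on issue $i$, the groups $1,\dots,K$ take turns, and in its turn every member of a group switches on $i$. Each turn carries $z^i$ from one of $\pm(r+\half)$ to the other, so all switches are admissible. Suppose the earlier issues are decided. By Lemma~\ref{lem:step}, the first, third, and later odd-numbered passes on $i$ consist of LDI steps if the earlier outcomes have parity $0$. The even-numbered passes do so if the parity is $1$.

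Let $\Sigma_1$ be one pass on issue $1$. Obtain $\Sigma_i$ from $\Sigma_{i-1}$ by inserting a pass on $i$ at the start and after every turn. The parity of issues $1,\dots,i-1$ starts at $0$ and flips with every turn of $\Sigma_{i-1}$, so the inserted switches are LDI steps. The old steps remain valid because preferences on earlier issues do not depend on $i$. If $\Sigma_i$ has $\tau_i$ turns, then $1+\tau_i=(1+K)(1+\tau_{i-1})$. Hence $\Sigma_p$ has $(2r+1)((1+K)^p-1)$ steps.
\end{proof}

For other $n\ge2r+1$, use the largest odd $K\le n/(2r+1)$. The leftover agents are never scheduled, and half of them, rounded up, vote $1$ on every issue while the rest vote $0$. The initial positions are again $-r-\half$. So for fixed $p$, the worst case for $\mo$-legal profiles with a common radius $r$ is $\Theta(n^p/(2r+1)^{p-1})$.

\section{Discussion and Open Questions}

Uncertainty stabilizes multi-issue IV because it takes many agents to reverse an outcome that others regard as certain. With a common radius $r$, the required number is $2r+1$. This one quantity determines how many violations of $\mo$-legality are harmless (Corollary~\ref{cor:legal}), how large an electorate can be while converging for all preferences (Corollary~\ref{cor:radii}), and how much faster the process ends (Theorem~\ref{thm:rate}).

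Several questions remain. First, when the graphs are prescribed and current radii differ between agents, Theorem~\ref{thm:core} leaves a gap between cores and strong cores. Example~\ref{ex:reuse} and Proposition~\ref{prop:many} suggest that closing it requires tracking how often agents can be reused. Second, our cycles and slow sequences use a chosen initial profile and scheduler. The thresholds for truthful starts or random schedulers may be different. Third, our exact results are for $\ell_\infty$ uncertainty and finitely many agents. We have not derived their analogues for other distances or for the nonatomic model. An extension to multi-candidate issues would need further assumptions, since $\mo$-legal profiles can already cycle there \citep[Proposition~3]{KMRX23}.

\begin{thebibliography}{99}

\bibitem[Airiau et~al.(2011)]{AEGPU11}
S.~Airiau, U.~Endriss, U.~Grandi, D.~Porello, and J.~Uckelman.
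Aggregating dependency graphs into voting agendas in multi-issue elections.
In \emph{Proc.\ IJCAI}, pages 18--23, 2011.

\bibitem[Boutilier et~al.(2004)]{BBDHP04}
C.~Boutilier, R.~Brafman, C.~Domshlak, H.~Hoos, and D.~Poole.
CP-nets: A tool for representing and reasoning with conditional ceteris paribus preference statements.
\emph{Journal of Artificial Intelligence Research}, 21:135--191, 2004.

\bibitem[Gadouleau and Richard(2018)]{GR18}
M.~Gadouleau and A.~Richard.
On fixable families of Boolean networks. arXiv:1804.01931, 2018.

\bibitem[Greenberg(1979)]{Greenberg79}
J.~Greenberg.
Consistent majority rules over compact sets of alternatives.
\emph{Econometrica}, 47:627--636, 1979.

\bibitem[Kavner et~al.(2023)]{KMRX23}
J.~Kavner, R.~Meir, F.~Rossi, and L.~Xia.
Convergence of multi-issue iterative voting under uncertainty.
arXiv:2301.08873, January 2023. Conference version in \emph{Proc.\ IJCAI}, pages 2783--2791, 2023. Numbered statements refer to the arXiv version.

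\bibitem[Lang and Xia(2009)]{LX09}
J.~Lang and L.~Xia.
Sequential composition of voting rules in multi-issue domains.
\emph{Mathematical Social Sciences}, 57:304--324, 2009.

\bibitem[Lev et~al.(2019)]{LMOP19}
O.~Lev, R.~Meir, S.~Obraztsova, and M.~Polukarov.
Heuristic voting as ordinal dominance strategies. In \emph{Proc.\ AAAI}, 2019.

\bibitem[Meir(2015)]{Meir15}
R.~Meir. Plurality voting under uncertainty. In \emph{Proc.\ AAAI}, 2015.

\bibitem[Meir et~al.(2010)]{MPRJ10}
R.~Meir, M.~Polukarov, J.~S. Rosenschein, and N.~R. Jennings.
Convergence to equilibria in plurality voting. In \emph{Proc.\ AAAI}, 2010.

\bibitem[Meir et~al.(2014)]{MLR14}
R.~Meir, O.~Lev, and J.~S. Rosenschein.
A local-dominance theory of voting equilibria. In \emph{Proc.\ ACM EC}, 2014.

\bibitem[Robert(1995)]{Robert95}
F.~Robert. \emph{Les syst\`emes dynamiques discrets}. Springer, 1995.

\bibitem[Seidman(1983)]{Seidman83}
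S.~B. Seidman. Network structure and minimum degree.
\emph{Social Networks}, 5:269--287, 1983.

\bibitem[Surugue and Destercke(2026)]{SD26}
H.~Surugue and S.~Destercke.
An enriched model of strategic voting under uncertainty. arXiv:2605.15786, 2026.

\end{thebibliography}

\appendix

\section{Deferred Proofs}\label{apx}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
Consider one issue on which $j$ has radius $r$. Let the other agents' scores be $(s_0,s_1)$ and put $e=s_1-\lfloor n/2\rfloor$. If $j$ votes $\gamma\in\{0,1\}$, the position is $z=e+\gamma-\half$, so a switch by $j$ crosses $e$. Since $s_0+s_1=n-1$, we have $\lfloor(s_1-s_0)/2\rfloor=e$.

For possible scores $(v_0,v_1)$, put $\Delta=v_1-v_0$. Candidate $0$ wins regardless of $j$'s vote if $\Delta\le-1$, and candidate $1$ wins regardless if $\Delta\ge2$. If $\Delta\in\{0,1\}$, then $j$ is pivotal and their vote wins. Equivalently, candidate $1$ wins exactly when $\lfloor\Delta/2\rfloor+\gamma-\half>0$.

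Allow negative scores for the moment. Then $\Delta$ ranges over all integers within $2r$ of $s_1-s_0$, so $\lfloor\Delta/2\rfloor$ ranges over $e-r,\dots,e+r$. Thus $j$ is possibly pivotal if and only if $|e|\le r$. With $j$'s vote fixed, the true winner is always possible, and both winners are possible if and only if $|z|<r$.

With nonnegative scores, $\Delta$ still ranges over an interval of integers. Its upper end changes only if $s_0<r$, and then it becomes $s_1+r\ge n\ge2$. Its lower end changes only if $s_1<r$, and then it becomes $-(s_0+r)\le-2$. So the same cases among $\Delta\le-1$, $\Delta\in\{0,1\}$, and $\Delta\ge2$ occur, and the conclusions stand.

Finally, the switch changes the outcome exactly at those $v$ where $j$ is pivotal on $i$, and there it changes only issue $i$, to $\alpha$. Such $v$ exist if and only if the switch is admissible. The uncertainty set is a product, so over these $v$ the other outcomes range over all of $\prod_{k\ne i}W^k_j(a)$. The lemma follows because rankings are strict.
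\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:many}]
Take $2m$ \emph{wide} agents with $c_j=2m$, two for each value $o_j\in\{m,\dots,2m-1\}$. Add $2m$ agents with $(c_j,o_j)=(0,2m-1)$. Put $\rho=2m-1$. Then $N(0,\rho)=2\rho+2$, and for $1\le q\le\sigma\le\rho$,
\[
N(q,\rho)+N(q,\sigma-1)=2m+2\max\{0,\sigma-m\}\ge2\sigma .
\]
So $\rho$ is critical and cycles exist. Every other radius violates (C1). By Part~1 of the proof of Theorem~\ref{thm:radii}, every cycle therefore contains a $\rho$-swing, and hence a primitive $\rho$-swing $I$.

Consider any primitive $\sigma$-swing with $m\le\sigma\le\rho$. For $q=1$, condition (C2) holds with equality, so the count that proved it is tight. Hence every wide agent steps on the swinging issue, and every wide agent with $o_j<\sigma$ steps in the direction of the swing in both segments. If $\sigma>m$, a wide agent with $o_j=\sigma-1$ thus takes at least three steps on that issue. By Lemma~\ref{lem:reverse}, the swing contains two disjoint $(\sigma-1)$-swings, and each of them contains a primitive one.

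By induction, $I$ contains $2^{m-1}$ disjoint primitive $m$-swings. A fixed wide agent with $o_j=\rho$ steps on the swinging issue in each of them. This agent steps at most once per issue during $I$, so these issues are distinct and $p\ge2^{m-1}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:common}]
Suppose there is a cycle. By Lemma~\ref{lem:reverse}, it has $K\ge1$ $r$-swings per period. For each agent $j$ we define a periodic outcome $x_j(t)$. On an issue $k$ without $r$-swings, fix a candidate that always lies in $W^k_j$. On any other issue $k$, the $r$-swings alternate in direction, and $x^k_j$ flips once during each, in the direction of the swing. It flips at a step of $j$ on $k$ in that direction if there is one, and we call such a flip \emph{good}. Otherwise it flips at the last step of the swing.

Both candidates are possible inside a swing, and the winner of the latest swing stays possible until the next one starts. So $x^k_j(t)\in W^k_j(a(t))$ at all times. By Lemma~\ref{lem:step}, every good flip improves $x_j$ under $\succ_j$, so no $2^p$ consecutive flips are all good. Each agent therefore has at least $K/2^p$ flips per period that are not good. By Lemma~\ref{lem:count}, each swing gives such a flip to at most $d$ agents. Hence $nK/2^p\le dK$, which proves the first claim.

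Now let $n\le2^{p-1}d$, which forces $p\ge2$. Put $d_0=\lceil n/2\rceil-r-1$ and $d_1=\lfloor n/2\rfloor-r$, so that $d_0+d_1=d$. Partition the agents into sets $M_0$ and $M_1$ with $d_\gamma\le|M_\gamma|\le2^{p-1}d_\gamma$ for $\gamma\in\{0,1\}$. Take a directed Hamiltonian cycle of the cube $\{0,1\}^p$. It has $2^{p-1}$ upward and $2^{p-1}$ downward edges. Label each upward edge with $d_0$ members of $M_0$ and each downward edge with $d_1$ members of $M_1$, so that every agent appears in some label. For each agent, delete one edge whose label contains them, and let their ranking increase along the remaining Hamiltonian path.

To each vertex, assign the following vote profile. On issue $i$, the agents who vote against the vertex are exactly those in the label of the most recent edge in direction $i$. Every position is then $\pm(r+\half)$, and the outcome is the vertex. Consecutive edges in direction $i$ have disjoint labels. So traversing such an edge amounts to switching, on $i$, the $2r+1$ agents who lie in neither its label nor the previous one. These switches are admissible and all other issues are decided. Each switching agent lies outside the label of the edge, and so prefers its head to its tail. By Lemma~\ref{lem:step}, this is a cycle of LDI steps.
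\end{proof}

\end{document}
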